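\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Exact and Rate-Optimal Tests of Residual Association\\
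from Aggregated Relational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated relational data (ARD) give each respondent's number of ties to a few
groups. \citet{tseng} tests for cross-group concordance beyond additive node
activity by matching respondents on degree. That test is asymptotic and
conservative, and its guarantee needs a dense network with activities on smooth
overlapping grids. We show that matching within groups on the number of ties
outside one queried group yields an exact symmetry of the sampled reports. The
resulting full-pair sign statistic has an explicit null law at every network
size, for arbitrary activities, group mixing, and respondent sets. With $m$
respondents and degrees of order $d\lesssim m$, it detects a class of rank-one
logit interactions $cx_ix_j/\sqrt d$ once $|c|\gg m^{-1/4}$, and no valid test
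improves this rate. When the null excludes group mixing, a second finite-sample
test lowers the boundary on Tseng's $n$-node designs to $c\asymp n^{-1/2}$,
which is again optimal. The earlier power guarantee covered $c$ near $6$.
\end{abstract}

\section{Introduction}

ARD are answers to questions of the form ``how many of your contacts belong to
this group?'' They are used to fit network models when individual ties cannot
be collected \citep{breza}, and also to check those models \citep{lubold,laga}.
\citet{tseng} asks whether two such counts move together more than differences
in overall activity can explain.

The main result of that paper, its Theorem~5.3, calibrates a sign statistic
over pairs of respondents with equal degree. It assumes a dense network,
activities on smooth increasing grids, overlap between the activities of two
respondent roles, and random sampling of a positive share of the population.
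The statistic has an unknown negative null mean, so the level guarantee is an
asymptotic inequality. In fact the null rejection probability tends to zero
\citep[Section~5]{tseng}. Consistency is proved for a logit interaction
$cx_ix_j/\sqrt n$ with $c$ near $6$, under a margin condition (Theorem~7.4
there).

We keep the sign score and change the way pairs are matched. Suppose a firm
asks employees about contacts in team $G$, in team $H$, and in the remainder
$O$. We compare two employees from the same group who have equally many
contacts \emph{outside $H$}, and ask whether the one with more contacts in $G$
also has more in $H$. Under the null, this comparison has an exact permutation
law, although respondents are also each other's alters. Conditioning on such a
rest score is a known device for the Rasch model, whose rows are independent
\citep{tjur,kreiner}. Our contribution is to establish the symmetry for a
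sample from one undirected network, and to show that the resulting test attains
the optimal detection rate.

\paragraph{Design conditions.}
The level is exact with no condition on activities, density, group sizes, or
the number of respondents. The queried groups need not cover the population.
The power theorem needs bounded activities, degrees above a constant, and a
number of respondents at least proportional to the degree scale. It needs
neither smoothness nor overlap. Overlap enters only in the power of a
supplementary test that compares the two roles.

Section~\ref{sec:experiment} describes the data and the null.
Section~\ref{sec:exact} gives the symmetry, and Section~\ref{sec:full} gives
the exact test. Section~\ref{sec:power} proves that its detection rate is
optimal. Section~\ref{sec:additive} determines the boundary for the purely
additive null. Complete proofs are in the appendices.

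\section{Observable ARD Experiment and Null Class}
\label{sec:experiment}

Let $A$ be the adjacency matrix of a simple undirected graph on
$\{1,\dots,n\}$. Three disjoint groups $G,H,O$ are queried, and any remaining
nodes form a fourth group. Write $g(i)$ for the group of node $i$ and $D_i$ for
its degree. Each member of a respondent set $S$, of size $m$, reports $g(i)$
and
\[
X_i=\sum_{k\in G}A_{ik},\qquad Z_i=\sum_{k\in H}A_{ik},\qquad
Y_i=\sum_{k\in O}A_{ik}.
\]
We call $R_i=X_i+Y_i$ the \emph{rest degree}. If the survey records only
whether a respondent belongs to $B=G\cup H$ or to $O$, as in \citet{tseng},
Sections~\ref{sec:exact}--\ref{sec:power} apply with $S$ restricted to the
respondents in $O$.

\begin{definition}[Activity nulls]
The class $\cP_0$ consists of the laws of $(A,S)$ for which $\Pp(A=a,S=s)$
depends on $a$ only through its degree sequence and its edge totals within and
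between groups. The subclass $\cP_{00}$ consists of those for which it depends
on $a$ only through the degree sequence.
\end{definition}

The main example has independent dyads with probabilities $p^0_{ij}$ given by
\begin{equation}\label{eq:null}
\logit p^0_{ij}=\mu+\alpha_i+\alpha_j+\gamma_{g(i)g(j)},
\end{equation}
where $\gamma$ is symmetric, and has $S$ independent of $A$. This law belongs
to $\cP_0$. For $\gamma=0$ it is the null of \citet{tseng} and belongs to
$\cP_{00}$. Both classes also allow random activities, uniform graphs with
given degrees, and respondent selection that depends on degree.

\section{Activity Removal by Rest-Degree Matching}
\label{sec:exact}

A \emph{stratum} is a maximal set of respondents with the same group and the
same rest degree. Let $\cF$ be generated by $S$ and $(R_i,Z_i)_{i\in S}$.

\begin{theorem}[Exact exchangeability]\label{thm:exch}
Under every law in $\cP_0$, the conditional law of $(X_i)_{i\in S}$ given $\cF$
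is invariant under all permutations that map each stratum to itself.
\end{theorem}

\paragraph{Proof sketch.}
Let two members of a stratum exchange their neighbors in $G\cup O$ and keep
their other neighbors. Their $G$ counts are exchanged. Nobody else's report
changes, because the two belong to the same group. All degrees and group totals
are preserved, so the two graphs are equally likely.
Appendix~\ref{app:exact} treats a general permutation.

\section{Exact Full-Pair Inference}
\label{sec:full}

\begin{definition}[Stratified full-pair statistic]
Break ties by adding independent uniform $(0,1)$ variables to all $X_i$ and
$Z_i$, obtaining $\tilde X_i$ and $\tilde Z_i$. With $n_s$ the size of stratum
$s$, put
\[
T=\sum_s\frac1{n_s}\sum_{\{i,j\}\subseteq s}
\sgn(\tilde X_i-\tilde X_j)\sgn(\tilde Z_i-\tilde Z_j),
\qquad
\hat\sigma^2=\sum_s\frac{(n_s-1)(2n_s+5)}{18n_s}.
\]
Let $N$ be the number of respondents in strata of size at least two.
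\end{definition}

\begin{theorem}[Exact one-network inference]\label{thm:main}
For every $n$ and every law in $\cP_0$, the conditional law of $T$ given $\cF$
is that of
\begin{equation}\label{eq:law}
\sum_s\frac1{n_s}\sum_{k=2}^{n_s}\zeta_{s,k},
\end{equation}
where the $\zeta_{s,k}$ are independent and uniform on $\{1-k,3-k,\dots,k-1\}$.
In particular,
\[
\E(T\mid\cF)=0,\qquad \Var(T\mid\cF)=\hat\sigma^2\in[N/9,N/7],
\]
and, when $N>0$,
\[
\sup_t\bigl|\Pp(T\le t\hat\sigma\mid\cF)-\Phi(t)\bigr|\le 1.68/\sqrt N .
\]
The tests that reject for large $T$, $-T$, or $|T|$, with critical values from
\eqref{eq:law} and randomization at the critical value, have rejection
probability exactly equal to the nominal level $\alpha$.
\end{theorem}

\paragraph{Proof outline.}
By Theorem~\ref{thm:exch}, the rankings of $\tilde X$ in the different strata
are independent uniform permutations. Each inner sum is then Kendall's
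statistic, whose decomposition into sequential ranks gives \eqref{eq:law}. See
Appendix~\ref{app:exact}.

\medskip
The next assumption ensures that many respondents are matched. From here on,
$M$ is a fixed positive integer, and $\kappa,C,d_0$ denote positive constants
that depend only on $M$ and the level $\alpha$.

\begin{assumption}[Bounded design]\label{ass:design}
The groups $G,H,O$ partition the population. In \eqref{eq:null},
$\mu=\log(d/n)$ with $1\le d\le n$, and $|\alpha_i|,|\gamma_{gh}|\le M$. The
set $S$ is fixed and $m\ge d/M$. Each group has at least $n/M$ members outside
$S$, and each group that meets $S$ has at least $m/M$ members in $S$.
\end{assumption}

Expected degrees are then of order $d$. A census can be subsampled to satisfy
the assumption.

\begin{corollary}[Variance scale and normal limit]\label{cor:scale}
Under \eqref{eq:null} and Assumption~\ref{ass:design} with $d\ge d_0$,
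\[
\Pp(\kappa m\le\hat\sigma^2\le m/7)\ge1-C/m,\qquad
\sup_t|\Pp(T\le t\hat\sigma)-\Phi(t)|\le C/\sqrt m .
\]
\end{corollary}

\begin{remark}[Comparison]
Assumption~5.1 of \citet{tseng} implies Assumption~\ref{ass:design} with $d=n$
and $m\asymp n$, for a set of samples of probability tending to one. Thus $T$
has each property that Theorem~5.3 there establishes for the degree-matched
statistic. In addition, its center and variance are known, the normal limit has
a rate, and the size is exactly $\alpha$.
\end{remark}

\section{Rate-Optimal Power}
\label{sec:power}

Given latent loadings $x$, let the dyads be independent with
\begin{equation}\label{eq:alt}
\logit p_{ij}=\logit p^0_{ij}+\frac{c}{\sqrt d}\,x_ix_j,\qquad |c|\le M .
\end{equation}

\begin{assumption}[Loadings]\label{ass:load}
Each group is partitioned into cells of at most $M$ nodes. The loading vectors
of different cells are independent. Each $x_i$ has a marginal law $F_{g(i)}$ on
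$[-M,M]$, with mean $\bar x_{g(i)}$.
\end{assumption}

This covers independent loadings, and also a fixed list of loadings arranged at
random in each cell. Put $v_{ih}=\sum_{k\in h}p^0_{ik}(1-p^0_{ik})$. In such
deterministic sums, $p^0_{ii}$ is defined by formula \eqref{eq:null}.

\begin{assumption}[Response direction]\label{ass:dir}
We have $|\bar x_H|\ge1/M$ and $|\bar x_G-\bar x_O|\ge1/M$. For every $i\in S$,
\[
\Var(x_i)\ge1/M,\qquad \bar x_H\,(v_{iG}\bar x_G+v_{iO}\bar x_O)\le0 .
\]
Write $\fs=\sgn\{\bar x_H(\bar x_G-\bar x_O)\}$.
\end{assumption}

The last inequality is a weak form of centering. It holds automatically if
$\gamma=0$, the groups have the same activity distribution, and
$\sum_h|h|\bar x_h=0$, because its left side is then $-v_{iH}\bar x_H^2$.

\begin{theorem}[Detection boundary $m^{-1/4}$]\label{thm:power}
Consider \eqref{eq:alt} under Assumptions~\ref{ass:design} and~\ref{ass:load}.
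\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:dir} holds, $d\ge d_0$, and $c\ne0$, the
exact tests based on $\fs T$ and on $|T|$ reject with probability at least
$1-C/(mc^4)$.
\item[(ii)] Every test with level $\alpha$ under all models \eqref{eq:null}
rejects with probability at most $\alpha+C|c|m^{1/4}$. This holds for any $S$
of size $m$, even if the test sees every dyad that meets $S$.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline.}
The variance of $T$ is $O(m)$, so (i) needs a mean of order $c^2m$. A local
limit theorem alone does not give this, since its error $d^{-1/2}$ can be much
larger than $c^2$. We treat the contribution of one pair as an analytic
function of the interaction strength. The exact symmetry gives this function a
double zero at the origin, which makes the approximation errors proportional to
$c^2$. Appendices~\ref{app:tools} and~\ref{app:mean} carry this out.
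Appendix~\ref{app:lower} proves (ii) by a second-moment calculation.

\medskip
We next specialize to the alternatives of \citet[Section~7]{tseng}, which we
call the \emph{broad design}. There $d=n$ and $\gamma=0$. Each of $n/40$
equally spaced grid points $u\in[0,1]$ carries $10$, $10$, and $20$ nodes of
$G$, $H$, and $O$, and the same list of $40$ loadings. A node of group $g$ has
activity $m_g(u)$, where $m_g$ has derivative bounded above and away from zero.
The maps $m_g$ are within $\varepsilon$ of a fixed common map in supremum norm,
and the intercept is bounded. The loadings are within $\varepsilon$ of a $\pm1$
list with group means $(0.4,0.4,-0.4)$. Respondents are a Bernoulli or simple
random sample with limiting share $\rho\in(0,1)$.

\begin{corollary}[Broad design]\label{cor:broad}
Let $\varepsilon=0.09$ and $0<|c|\le M$. Compute $T$ from all respondents or
from those in $O$ alone. For large $n$, uniformly over the broad design, the
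upper-tail test has power $1-O\{1/(nc^4)\}$.
\end{corollary}

So the requirement $c\approx6$ becomes $|c|\gg n^{-1/4}$, and the margin and
overlap conditions are not needed. Tseng's split design has a common activity
map and loading means $(1,-0.2,-0.4)$, and the earlier statistic responds to it
with the wrong sign. With the $O$ respondents it satisfies
Assumption~\ref{ass:dir} with $\fs=-1$, so our two-sided test detects it at the
same rate.

\section{The Boundary under the Purely Additive Null}
\label{sec:additive}

The interaction $x_ix_j$ contains the term $\bar x_{g(i)}\bar x_{g(j)}$. The
class $\cP_0$ treats it as nuisance group mixing. Under $\cP_{00}$ it is
evidence against the null, and it can be seen at a smaller scale.

Let $G,H,O$ partition the population, so that $D_i$ is observed. Within each
degree value, draw a uniform maximum matching between the respondents in $B$
and those in $O$. Call the pairs $(i_l,j_l)\in B\times O$, $l=1,\dots,q$, and
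put
\[
L=\sum_l\{(X_{i_l}+Z_{i_l})-(X_{j_l}+Z_{j_l})\},\qquad Q=\sum_lD_{i_l}.
\]
The \emph{role test} rejects when $L>\sqrt{2Q/\alpha}$.

\begin{theorem}[Role test]\label{thm:role}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n$ and every law in $\cP_{00}$, the role test rejects
with probability at most $\alpha$.
\item[(ii)] Consider \eqref{eq:alt} under Assumptions~\ref{ass:design}
and~\ref{ass:load}, with $d=n$, $\gamma=0$, and
$\min(\bar x_G,\bar x_H)\ge\bar x_O+1/M$. Suppose that $S$ contains $n/M$
disjoint pairs $(i,j)\in B\times O$ with $|\alpha_i-\alpha_j|\le M/\sqrt n$. If
$c_n\to0$ and $\sqrt n\,c_n\to\infty$, the power tends to one.
\end{enumerate}
\end{theorem}

\begin{corollary}[Detection boundary $n^{-1/2}$]\label{cor:additive}
Fix a broad design with $\varepsilon=0.09$ in which the activity ranges of $B$
and $O$ share an interval. Reject if the role test or the upper-tail test on
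the $O$ respondents rejects at level $\alpha/2$. This test has level $\alpha$
on $\cP_{00}$ for every $n$. Its power tends to one whenever $c_n\le M$ and
$\sqrt n\,c_n\to\infty$. If $\sqrt n\,c_n\to0$, every level-$\alpha$ test of
the additive null has power at most $\alpha+o(1)$, even with the whole graph
observed.
\end{corollary}

\paragraph{Proof outline.}
Up to a shared edge, each term of $L$ is a sum of signs of degree-preserving
two-edge switches, divided by a quantity that those switches preserve. One
covariance identity then controls the fluctuations under both hypotheses.
Appendix~\ref{app:role} gives the details.

\section{Related Work}

The closest work is \citet{tseng}, from which we take the experiment, the sign
score, and the rank-one alternatives. Corollary~\ref{cor:additive} uses exactly
the data and null of that paper.

In the Rasch model, two items are conditionally independent given a score that
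omits one of them \citep{tjur}. \citet{kreiner} test this by a concordance
coefficient stratified on the rest score. Our statistic is a network
counterpart of theirs. For respondents outside $G\cup O$ under
\eqref{eq:null}, their argument applies directly. For respondents in $G$ or
$O$, the matching variables share dyads, and we use a transformation of the
whole graph.

Exact conditional network tests based on degrees and group totals are given by
\citet{pelican} and \citet{karwa}. They condition on statistics of the whole
network, which a sample of reports does not reveal. \citet{tsengroster} studies
conditional uniformity for complete roster counts. \citet{zhang} derive an
asymptotic chi-square test from group-compressed rows in degree-corrected block
models. \citet{lubold} and \citet{laga} give spectral and residual diagnostics
for fitted ARD models.

The lower bound uses the standard mixture method \citep{ingster}. The switch
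signs in Appendix~\ref{app:role} are the tetrad statistics of \citet{graham},
and the variance argument there follows the exchangeable-pair method of
\citet{chatterjee}.

\section{Discussion}

Matching on total degree forces the two counts to compete, and the resulting
negative mean depends on unknown activities. Matching on rest degree within
groups removes that mean and determines the whole null law. A rejection by $T$
is evidence of structure beyond both activity and group mixing. A rejection by
the role test may reflect group mixing alone.

The optimality results concern rates and leave the best constants open. The
role test is conservative, and the constants in the power bounds are not
explicit. When $m\ll d$, the exact test remains valid, but few respondents may
be matched and we make no optimality claim.

\appendix

\section{Proof of the Exact Null Law}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
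Fix a value of $S$ and of $(R_i,Z_i)_{i\in S}$, and let $\mathcal A$ be the set
of graphs with these reports. Let $\pi$ preserve each stratum and fix all
nonrespondents. Put $J=G\cup O$. Define a graph $\Gamma_\pi a$ by
\[
(\Gamma_\pi a)_{uv}=
\begin{cases}
a_{\pi(u)\pi(v)},&u,v\in J,\\
a_{\pi(u)v},&u\notin J,\ v\in J,\\
a_{uv},&u,v\notin J,
\end{cases}
\]
extended symmetrically. This map is a bijection with inverse
$\Gamma_{\pi^{-1}}$. Since $\pi$ maps every group to itself, all group edge
totals are preserved, and for every node $u$,
\[
X_u(\Gamma_\pi a)=X_{\pi(u)}(a),\qquad Y_u(\Gamma_\pi a)=Y_{\pi(u)}(a).
\]
The number of ties from any node $v$ to a group $h$ outside $J$ is unchanged.
This is immediate for $v\notin J$, and for $v\in J$ it follows from
$\sum_{u\in h}a_{\pi(u)v}=\sum_{u\in h}a_{uv}$. For $a\in\mathcal A$ we have
$R_{\pi(u)}=R_u$ for all $u$, so every degree is preserved too. Hence
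$\Gamma_\pi$ is a probability-preserving bijection of $\mathcal A$ that
permutes the $X_i$ by $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\cF$ and on $\tilde Z$. The $\tilde X_i$ are distinct, and their
law is invariant under the product of the permutation groups of the strata.
Their rankings within strata are therefore independent and uniform. List each
stratum in increasing order of $\tilde Z$. Let $\zeta_{s,k}$ be the sum of
$\sgn(\tilde X_i-\tilde X_j)$ over the predecessors $j$ of the $k$th member
$i$. The map from a ranking to $(\zeta_{s,k})_k$ is a bijection onto
$\prod_k\{1-k,3-k,\dots,k-1\}$. This proves \eqref{eq:law} and the exact size.

Summing $\Var\zeta_{s,k}=(k^2-1)/3$ gives $\hat\sigma^2$. For $k\ge2$ we have
$1/9\le(k-1)(2k+5)/(18k^2)\le1/7$, which gives its bounds. For independent
centered summands, the Kolmogorov distance of the standardized sum from the
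normal law is at most $0.56$ times the sum of third absolute moments divided by
the cubed standard deviation \citep{shevtsova}. The summands
$\zeta_{s,k}/n_s$ are bounded by one, so this is at most
$0.56/\hat\sigma\le1.68/\sqrt N$.
\end{proof}

\section{Local Bounds, Matching Mass, and Variance}
\label{app:tools}

We use the Efron--Stein, Hoeffding, and bounded-differences inequalities
\citep{blm}, and the following three facts.

\begin{itemize}
\item[(F1)] A sum $U$ of independent Bernoulli variables with variance
$\sigma^2>0$ is unimodal, and
$\sup_k|\sigma\Pp(U=k)-\phi\{(k-\E U)/\sigma\}|\le C/\sigma$, where $\phi$ is
the standard normal density \citep[see][]{pitman}. Hence its largest atom, and
the total variation distance between $U$ and $U+1$, are at most $C/\sigma$.
\item[(F2)] If each of a family of independent variables enters at most two of
the functions $f_l$, then $\Var\sum_lf_l\le2\sum_l\Var f_l$. Indeed, each
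nonconstant term of the orthogonal Hoeffding expansion of the sum receives
contributions from at most two $f_l$.
\item[(F3)] Deleting a respondent from a stratum of size $k\ge2$ changes $T$ by
at most $(k-1)/k+\binom{k-1}2\{1/(k-1)-1/k\}\le3/2$. So altering one report
changes $T$ by at most $3$.
\end{itemize}

Under Assumptions~\ref{ass:design} and~\ref{ass:load}, all edge probabilities
are of order $d/n$ and bounded away from one. Fix a group $g$ that meets $S$.
Put $S_g=S\cap g$ and $N_r=\#\{i\in S_g:R_i=r\}$, and let $T_g$ be the
contribution of $S_g$ to $T$. Note that $d\le Mm\le M^2|S_g|$. Given $x$ and
the dyads inside $S_g$, the reports of the members of $S_g$ are independent.
Each consists of three independent shifted Bernoulli sums with variances of
order $d$.

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
The number of edges inside $S_g$ has mean and variance $O(md)$, so it is at
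most $Cmd$ with probability at least $1-C/m$. Condition on such a
configuration. Put $q_{ir}=\Pp(R_i=r)$ and $\lambda_r=\sum_{i\in S_g}q_{ir}$.
Then $q_{ir}\le C/\sqrt d$ by (F1), and $\sum_{r\le Cd}\lambda_r\ge|S_g|/2$ by
Markov's inequality. With $\psi(\lambda)=\lambda-1+e^{-\lambda}$,
\[
\E\sum_r(N_r-1)_+=\sum_r\Bigl\{\lambda_r-1+\prod_i(1-q_{ir})\Bigr\}
\ge\sum_r\psi(\lambda_r)-\sum_{i,r}q_{ir}^2\ge\kappa m-\frac{Cm}{\sqrt d}.
\]
The last step uses Jensen's inequality on $r\le Cd$, the monotonicity of
$\psi(\lambda)/\lambda$, and $d\le M^2|S_g|$. The sum $\sum_r(N_r-1)_+$ is at
most $N$, and its variance is at most $m$ by Efron--Stein. For $d\ge d_0$ we get
$\Pp(N<\kappa m)\le C/m$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{lemma}[Variance under the alternative]\label{lem:var}
Under \eqref{eq:alt} and Assumptions~\ref{ass:design} and~\ref{ass:load},
$\Var T_g\le Cm$.
\end{lemma}

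\begin{proof}
Given $x$ and the dyads inside $S_g$, the variance is at most $Cm$ by (F3) and
Efron--Stein. By (F1) and (F3), shifting one count of one respondent by one
changes the conditional mean by at most $C/\sqrt d$. Efron--Stein over the
dyads inside $S_g$ therefore contributes at most $Cm^2(d/n)/d\le Cm$.

It remains to bound the variance of $\E(T_g\mid x)$. By the same shift bound,
its derivative in any one edge probability is $O(d^{-1/2})$, and it is zero for
dyads that miss $S_g$. Change the loadings of a cell disjoint from $S_g$. At
most $Mm$ relevant probabilities change, each by $O(\sqrt d/n)$, so the mean
changes by $O(m/n)$. For a cell that meets $S_g$, first delete its respondents
using (F3). The change is then $O(1)$. Efron--Stein over cells gives
$Cn(m/n)^2+Cm\le Cm$.
\end{proof}

\section{Mean Response and Power}
\label{app:mean}

Throughout this appendix, the hypotheses of Theorem~\ref{thm:power}(i) hold.
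Averaging over the tie-breaking variables gives
\[
\E T_g=\sum_{\{i,j\}\subseteq S_g}\sum_r\E h_{ijr},\qquad
h_{ijr}=\frac{\ind\{R_i=R_j=r\}}{N_r}\sgn(X_i-X_j)\sgn(Z_i-Z_j),
\]
with $0/0=0$. Note that $\sum_{\{i,j\},r}|h_{ijr}|\le m$.

We first modify the model slightly. Put $\theta_{uv}=x_ux_v$ if $u,v$ lie in
different cells, and $\theta_{uv}=\bar x_{g(u)}^2$ otherwise. Replace $x_ux_v$
by $\theta_{uv}$ in \eqref{eq:alt}. At most $Mm$ dyads meeting $S$ are
affected, and each probability changes by $O(n^{-1/2})$. By (F3), $\E T_g$
changes by $O(\sqrt m)$. The three lemmas below refer to the modified model.

\subsection{An analytic pair response}

Fix distinct $i,j\in S_g$ and an integer $r$. Let $\cC$ be the union of the
cells of $i$ and $j$, and call a dyad \emph{focal} if it meets $\cC$. Let $\cH$
be generated by the loadings outside $\cC$ and the nonfocal dyads. The loadings
$x_\cC$ are independent of $\cH$. Given $\cH$ and $x_\cC$, let $\Pp_0$ give the
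focal dyads their null probabilities $p_e^0$. For complex $z$, put
\[
W=\frac1{\sqrt d}\sum_{e\text{ focal}}\theta_e(A_e-p^0_e),\qquad
\chi(z)=\E_0e^{zW},\qquad \E_z[\,\cdot\,]=\frac{\E_0[\,\cdot\,e^{zW}]}{\chi(z)}.
\]
For real $z$, this is the modified model with $c$ replaced by $z$ on the focal
dyads. The function $\chi$ is a product of $O(n)$ factors $1+O(1/n)$. Hence,
for $d\ge d_0$,
\begin{equation}\label{eq:chi}
\kappa\le|\chi(z)|\le C\qquad(|z|\le13M).
\end{equation}
Let $F(z)$ be the average of $\E_zh_{ijr}$ over $x_\cC$. It is analytic on this
disc, and $F(c)=\E(h_{ijr}\mid\cH)$.

Define $W_i$ like $W$, using the dyads that meet the cell of $i$, and put
$\Xi_i=e^{3M|W_i|}$. The bound \eqref{eq:chi} also holds for $W_i$ and gives
$\E\Xi_i^4\le C$.

\begin{lemma}[Double zero]\label{lem:zero}
We have $F(0)=F'(0)=0$ and
\[
|\E h_{ijr}|\le Cc^2\,\E\bigl[\ind\{R_i=R_j=r\}N_r^{-1}\Xi_i\Xi_j\bigr].
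\]
\end{lemma}

\begin{proof}
Consider any array $\theta$ with $\theta_{iv}=\theta_{jv}$ for all $v\ne i,j$.
Then the logits of $iv$ and $jv$ differ by $\alpha_i-\alpha_j$ for every such
$v$ and every real $z$. The map $\Gamma_{(ij)}$ of Appendix~\ref{app:exact}
changes only focal dyads. On $\{R_i=R_j\}$ it preserves probabilities, $N_r$,
and $Z_i,Z_j$, and it exchanges $X_i$ and $X_j$. Hence $\E_zh_{ijr}=0$ for such
an array. In particular $F(0)=0$.

The derivative of $\E_zh_{ijr}$ at zero is linear in $\theta$, so $F'(0)$ is
the derivative for the array averaged over $x_\cC$. In that array, the entries
at $iv$ and $jv$ both equal $\bar x_gx_v$ if $v\notin\cC$, and both equal
$\bar x_g^2$ if $v\in\cC$. So $F'(0)=0$.

We have $|W|\le|W_i|+|W_j|+C$. For $|z|\le2M$, the density
$e^{(z-c)W}\chi(c)/\chi(z)$ of $\Pp_z$ relative to $\Pp_c$ therefore has
modulus at most $C\Xi_i\Xi_j$. Thus
$|F(z)|\le C\,\E[\ind\{R_i=R_j=r\}N_r^{-1}\Xi_i\Xi_j\mid\cH]$. Apply the
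maximum principle to $F(z)/z^2$ and take expectations.
\end{proof}

\subsection{The central region}

Put $t_i(r)=(r-\sum_{k\in G\cup O}p^0_{ik})/\sqrt d$. Let $R_k^-$ be the rest
degree of $k$ after deleting $\cC$, and define
\[
\cK=\{k\in S_g\setminus\cC:r-2M\le R_k^-\le r\},\qquad
N^\circ=2+\#\{k\in\cK:R_k=r\},\qquad \omega=\E_0(1/N^\circ).
\]
Only members of $\cK\cup\cC$ can be counted in $N_r$. Let
$\cG_{ijr}(\delta)\in\cH$ be the event that $|\cK|\le\delta n$ and
\[
\Bigl|\sum_{k\in h\setminus\cC}p^0_{ik}(1-p^0_{ik})(x_k-\bar x_h)\Bigr|
\le\delta d\qquad(h=G,H,O).
\]

\begin{lemma}[Central response]\label{lem:central}
For every $K$ there are $\delta_K,\kappa_K,d_K>0$ with the following property.
If $d\ge d_K$, the nodes $i,j$ lie in different cells, and
$|t_i(r)|,|t_j(r)|\le K$, then
\[
\fs F(c)\ge\kappa_Kc^2\omega/d\qquad\text{on }\cG_{ijr}(\delta_K).
\]
\end{lemma}

\begin{proof}
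Otherwise there is a sequence of designs and configurations with $d\to\infty$,
$\delta\to0$, $c\ne0$, and $\limsup\fs\,dF(c)/(\omega c^2)\le0$. The sum
$\sum_{k\in h}p^0_{ik}$, as a function of the focal activity, has first
derivative $v_{ih}\asymp d$ and second derivative $O(d)$. So the bounds on
$t_i(r)$ and $t_j(r)$ force $\alpha_i-\alpha_j=O(d^{-1/2})$. Pass to a
subsequence along which $c$ and the loading laws converge, $\fs$ is constant,
and
\[
t_i(r)\to t,\qquad\sqrt d(\alpha_i-\alpha_j)\to\tau,\qquad v_{ih}/d\to v_h>0.
\]
Keep the notation $\bar x_h$ for the limiting means. Put $v=v_G+v_O$,
$\sigma^2=v_Gv_O/v$, and $\bar x_R=(v_G\bar x_G+v_O\bar x_O)/v$. Then
$\bar x_H\bar x_R\le0$.

\emph{Step 1: the Gaussian limit.}
Fix a real $z\in[-2M,2M]$ and fix $x_\cC$, with $x_i=u$ and $x_j=u'$. All
estimates are uniform in $x_\cC$. Call a focal dyad \emph{near} if both ends
lie in $\cC\cup\cK$. Since $|\cC\cup\cK|=o(n)$, the near part of each count of
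$i$ and $j$ is within $o_P(\sqrt d)$ of its mean under $\Pp_0$.

Given the near dyads, the six counts are independent shifted Bernoulli sums
under $\Pp_z$. Center both counts into group $h$ at $\sum_{k\in h}p^0_{ik}$ and
divide by $\sqrt d$. By Taylor expansion and the definition of
$\cG_{ijr}(\delta)$, their variances tend to $v_h$. Their means tend to
$v_hzu\bar x_h$ for $i$ and to $v_h(zu'\bar x_h-\tau)$ for $j$. Put
$y=z(u-u')$. By (F1), $d$ times the probability of $R_i=R_j=r$ tends to
\[
a\,e(\tau+y\bar x_R),\qquad e(w)=e^{-vw^2/4},\qquad
a=\frac1{2\pi v}\exp\Bigl[-\frac{\{2t+v\tau-z(u+u')v\bar x_R\}^2}{4v}\Bigr].
\]
By (F1) and Scheff\'e's lemma, conditionally on this event
$(X_i-X_j)/\sqrt d$ tends to a normal law with mean
$\sigma^2y(\bar x_G-\bar x_O)$ and variance $2\sigma^2$. Independently,
$(Z_i-Z_j)/\sqrt d$ tends to a normal law with mean $v_H(\tau+y\bar x_H)$ and
variance $2v_H$. Write $b(w)=\erf(\sqrt{v_H}\,w/2)$ and
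\[
\Psi=d\,\E_z\bigl[\ind\{R_i=R_j=r\}\sgn(X_i-X_j)\sgn(Z_i-Z_j)
\bigm|\text{near dyads}\bigr].
\]
Then $|\Psi|\le C$ by (F1), and $\Psi$ converges in $\Pp_0$-probability to
\[
f(z;u,u')=a\,\erf\{\sigma y(\bar x_G-\bar x_O)/2\}\;
e(\tau+y\bar x_R)\;b(\tau+y\bar x_H).
\]

\emph{Step 2: the stratum weight.}
The variable $N^\circ$ depends only on near dyads. Under $\Pp_0$, $N^\circ-2$
is a sum of independent indicators, with mean $\lambda$, say. Hence
\[
\E_0(N^\circ)^{-2}\le\E_0\frac1{N^\circ(N^\circ-1)}
\le\int_0^1(1-w)e^{-\lambda(1-w)}\,dw\le\frac C{(2+\lambda)^2}\le C\omega^2,
\]
the last step by Jensen's inequality. The likelihood ratio $\ell$ of the near
dyads under $\Pp_z$ against $\Pp_0$ satisfies
$\E_0(\ell-1)^2\le\exp(C|\cC\cup\cK|/n)-1\to0$. On $\{R_i=R_j=r\}$ we have
$N_r\ge N^\circ$, with equality unless a third member of $\cC$ has rest degree
$r$. Given the near dyads, such a triple coincidence has probability
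$O(d^{-3/2})$. Therefore, by Cauchy--Schwarz,
\[
d\,\E_zh_{ijr}=\E_0\bigl[\ell\,\{\Psi+O(d^{-1/2})\}/N^\circ\bigr]
=\omega\{f(z;u,u')+o(1)\}.
\]
So $dF(z)/\omega\to\bar f(z)$, the mean of $f(z;u,u')$ over independent $u,u'$
from the limiting loading law of group $g$.

The same bounds give $d\,\E_z|h_{ijr}|\le C\omega$ for real $z$. By
\eqref{eq:chi}, $|\E_zh_{ijr}|\le C\,\E_{\operatorname{Re}z}|h_{ijr}|$ for
complex $z$. By Lemma~\ref{lem:zero} and the maximum principle, the functions
$dF(z)/(\omega z^2)$ are analytic and uniformly bounded on $|z|<2M$. They
converge at real $z\ne0$. By Vitali's theorem they converge uniformly on
$[-M,M]$, to the continuous extension of $\bar f(z)/z^2$.

\emph{Step 3: the sign.}
Exchanging $u$ and $u'$ preserves $a$ and reverses $y$. So
\[
f(z;u,u')+f(z;u',u)=a\,\erf\{\sigma y(\bar x_G-\bar x_O)/2\}\,I,
\]
where
\[
I=e(\tau+y\bar x_R)b(\tau+y\bar x_H)-e(\tau-y\bar x_R)b(\tau-y\bar x_H).
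\]
The symmetrized sum is even in $y$ and in $\tau$, and is unchanged when all
$\bar x_h$ change sign. We may thus take $y>0$, $\tau\ge0$, and
$\bar x_H>0\ge\bar x_R$. Then $e(\tau+y\bar x_R)\ge e(\tau-y\bar x_R)$ and
$b(\tau+y\bar x_H)>0$, so
\[
I\ge e(\tau-y\bar x_R)\{b(\tau+y\bar x_H)-b(\tau-y\bar x_H)\}.
\]
On the bounded range of $y$, this is at least a positive multiple of $y$.
Hence $\fs$ times the symmetrized sum is at least a positive multiple of
$z^2(u-u')^2$. Since $\E(u-u')^2\ge2/M$, the function $\fs\bar f(z)/z^2$ has a
positive lower bound on $[-M,M]$. This contradicts the choice of the sequence.
\end{proof}

\subsection{Summation over pairs}

\begin{lemma}[Mean response]\label{lem:mean}
For $d\ge d_0$, we have $\fs\,\E T_g\ge\kappa c^2m-C$.
\end{lemma}

\begin{proof}
Fix $K\ge1$, to be chosen. Call $(i,j,r)$ \emph{$K$-central} if $i,j$ lie in
different cells and $|t_i(r)|,|t_j(r)|\le K$. Constants without a subscript do
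not depend on $K$.

\emph{Noncentral terms.}
We have $\E t_i(R_i)^2\le C$. The matrix with entries
$\ind\{R_i=R_j\}/N_{R_i}$ is an orthogonal projection. By Lemma~\ref{lem:zero}
and Cauchy--Schwarz, the terms with $|t_i(r)|>K$ or $|t_j(r)|>K$ have total
absolute mean at most
\[
Cc^2\Bigl(\sum_i\E\bigl[\Xi_i^2\ind\{|t_i(R_i)|>K\}\bigr]\Bigr)^{1/2}
\Bigl(\sum_j\E\Xi_j^2\Bigr)^{1/2}\le Cc^2mK^{-1/2}.
\]
At most $Mm$ pairs share a cell, and $\Pp(R_i=R_j)\le C/\sqrt d$. By the same
lemma, these pairs contribute at most $Cc^2md^{-1/4}$.

\emph{A common good event.}
Put $\delta=\min(\delta_1,\delta_K)$, and let $\Lambda$ be the logistic
function. Let $\cG$ be the event that $\max_rN_r\le\delta n/(4M+1)$ and
\[
\max_h\sup_{|w|\le2M}\Bigl|\sum_{k\in h}\Lambda'(\mu+w+\alpha_k)(x_k-\bar x_h)\Bigr|
\le\delta d/2 .
\]
We have $\E(N_r\mid x)\le Cm/\sqrt d$ by (F1), and $\sum_r\Var(N_r\mid x)\le2m$
by (F2). Each displayed sum has mean zero, variance $O(d^2/n)$, and Lipschitz
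constant $O(d)$ in $w$. Chebyshev's inequality, with a finite grid in $w$,
gives $\Pp(\cG^c)\le C_K/n$ once $d$ is large in terms of $K$. Also
\[
|\cK|\le N_r^+:=\sum_{|r'-r|\le2M}N_{r'},
\]
so $\cG\subseteq\cG_{ijr}(\delta)$ for all $(i,j,r)$. Inserting the indicators
of $\cG_{ijr}(\delta)$ in the central terms therefore costs at most
$m\Pp(\cG^c)\le C_K$. After this, Lemma~\ref{lem:central} shows that every
$K$-central term contributes nonnegatively to $\fs\,\E T_g$. Each $1$-central
term contributes at least $\kappa_1c^2\E(\omega\ind_\cG)/d$.

\emph{Central mass.}
Put $\lambda_r^+=\E N_r^+$, so that $\sum_r\lambda_r^+\le Cm$. For large $d$ we
have $\Pp(\cG)\ge3/4$. Since $\omega\ge1/(2+N_r^+)$ and
$\Pp(N_r^+\le2\lambda_r^+)\ge1/2$, we get
$\E(\omega\ind_\cG)\ge1/\{8(1+\lambda_r^+)\}$. Let $k_r$ count the $i\in S_g$
with $|t_i(r)|\le1$. Then $k_r=0$ outside $[0,Cd]$, and
$\sum_rk_r\ge|S_g|\sqrt d$. At least $(k_r-M)_+^2/2$ pairs are $1$-central at
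$r$. By Cauchy--Schwarz and $d\le Mm\le M^2|S_g|$, they contribute at least
\[
\frac{\kappa c^2}{d}\sum_{0\le r\le Cd}\frac{(k_r-M)_+^2}{1+\lambda_r^+}
\ge\frac{\kappa c^2}{d}\cdot\frac{(|S_g|\sqrt d-Cd)_+^2}{Cd+Cm}\ge\kappa c^2m .
\]
In total, $\fs\,\E T_g\ge c^2m(\kappa-CK^{-1/2}-Cd^{-1/4})-C_K$. Choose $K$
large, and then $d_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(i)]
We may assume that $mc^4$ exceeds a large constant. Undo the modification and
sum over groups. Lemmas~\ref{lem:var} and~\ref{lem:mean} give $\Var T\le Cm$
and $\fs\,\E T\ge\kappa c^2m-C\sqrt m\ge\kappa c^2m/2$. The law \eqref{eq:law}
has variance at most $m/7$, so both tests reject when $\fs T>\sqrt{m/\alpha}$.
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:broad}]
Absorb the intercept into the activities. Take as cells the nodes of one group
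at one grid point. They share an activity, so permuting the loadings uniformly
and independently within cells only relabels nodes within groups. The sampling
designs and our tests are invariant under such relabeling. Hence the power is
unchanged, and Assumption~\ref{ass:load} holds. After enlarging $M$, the sample
satisfies Assumption~\ref{ass:design} with probability $1-O(1/n)$.

We have $\bar x_G,\bar x_H,-\bar x_O\in[0.31,0.49]$, and each loading has
standard deviation at least $\sqrt{0.84}-0.09$. Since $|(\log\Lambda')'|\le1$,
we have $v_{iG}\le e^{0.18}v_{iO}/2<0.6\,v_{iO}$. So
$v_{iG}\bar x_G+v_{iO}\bar x_O\le(0.294-0.31)v_{iO}<0$. Thus
Assumption~\ref{ass:dir} holds with $\fs=1$.
\end{proof}

\section{The Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:power}(ii)]
We may assume $mc^4\le1$. Let $P$ be the law under \eqref{eq:alt} of the dyads
that meet $S$. Let $P^*$ be their law under \eqref{eq:null} with $\gamma_{gh}$
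replaced by $\gamma_{gh}+c\bar x_g\bar x_h/\sqrt d$, and write $p_e^*$ for its
edge probabilities. For $e=\{u,v\}$, Taylor expansion gives
\[
\eta_e(x):=\frac{p_e(x)-p_e^*}{\sqrt{p_e^*(1-p_e^*)}}
=c\sqrt{\frac{p_e^*(1-p_e^*)}d}\,\{x_ux_v-\bar x_{g(u)}\bar x_{g(v)}\}
+O\Bigl(\frac{c^2}{\sqrt{nd}}\Bigr).
\]
Thus $\eta_e^2\le Cc^2/n$, and $(\E\eta_e)^2\le Cc^4/n$ when $u,v$ lie in
different cells. With $x'$ an independent copy of $x$,
\[
1+\chi^2(P\,\|\,P^*)=\E\prod_e\{1+\eta_e(x)\eta_e(x')\}\le\E e^{\Theta},
\qquad\Theta=\sum_e\eta_e(x)\eta_e(x').
\]
Here each factor is nonnegative, being the mean of a product of two likelihood
ratios. There are at most $mn$ observed dyads, of which at most $Mm$ lie within
a cell. So $\E\Theta\le C(mc^4+c^2)$.

Changing $(x,x')$ on a cell that meets $S$ changes $\Theta$ by $O(c^2)$.
Changing it on any other cell changes $\Theta$ by $O(c^2m/n)$. The squares of
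these bounds sum to $O(mc^4)$. The exponential form of the bounded-differences
inequality gives $\E e^\Theta\le\exp\{C(mc^4+c^2)\}$. Hence
$\chi^2(P\,\|\,P^*)\le Cc^2\sqrt m$, and the total variation distance is at
most $C|c|m^{1/4}$.
\end{proof}

\section{The Role Test}
\label{app:role}

Put $\epsilon=c/\sqrt n$, with $\epsilon=0$ under $\cP_{00}$. Condition on $x$,
$S$, all degrees, and the matching. In both parts of Theorem~\ref{thm:role},
the graph then has probability proportional to
$\exp(\epsilon\sum_{u<v}x_ux_vA_{uv})$ among graphs with the given degrees.

For the $l$th pair $(i,j)$, let $I_B$ and $I_O$ be the sets of nodes of $B$ and
$O$, other than $i,j$, that are adjacent to $i$ but not to $j$. Define $J_B$
and $J_O$ with $i$ and $j$ exchanged. Equality of degrees gives
$k_l:=|I_B|+|I_O|=|J_B|+|J_O|$. For $u\in B\setminus\{i\}$ and
$v\in O\setminus\{j\}$, put
\[
s_{luv}=\ind\{u\in I_B,v\in J_O\}-\ind\{u\in J_B,v\in I_O\},\qquad
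\beta_{luv}=\tanh\{\epsilon(x_i-x_j)(x_u-x_v)/2\}.
\]
Then $\sum_{u,v}s_{luv}=k_l(|I_B|-|J_B|)$ and $\sum_{u,v}|s_{luv}|\le k_l^2$.
The $l$th term of $L$ equals $|I_B|-|J_B|-A_{ij}$. With $0/0=0$, it follows
that
\begin{equation}\label{eq:L}
L=U+\sum_l\Delta_l-\sum_lA_{i_lj_l},\qquad
\Delta_l=\sum_{u,v}\frac{\beta_{luv}|s_{luv}|}{k_l},\qquad
U=\sum_{l,u,v}\frac{s_{luv}-\beta_{luv}|s_{luv}|}{k_l}.
\end{equation}

\begin{lemma}[Switching bound]\label{lem:switch}
Conditionally as above, $\E U^2\le(2+C|\epsilon|)Q$.
\end{lemma}

\begin{proof}
Replacing the edges $ju,iv$ by $iu,jv$ pairs the graphs having $s_{luv}=-1$
with those having $s_{luv}=1$. It preserves all degrees and $k_l$. On each such
pair of graphs, $s_{luv}$ has conditional mean $\beta_{luv}$. Let $U^\pm_{luv}$
be the two values of $U$. Expanding one factor of $U^2$ gives
\[
\E U^2=\sum_{l,u,v}\E\Bigl[\frac{|s_{luv}|(1-\beta_{luv}^2)}{2k_l}
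\,(U^+_{luv}-U^-_{luv})\Bigr].
\]
The switch raises the $B$ counts of $i$ and $u$ by one and lowers those of $j$
and $v$ by one. It changes no $A_{i_{l'}j_{l'}}$. So it changes $L$ by at most
$4$. It affects $\Delta_{l'}$ for at most three pairs, and for each of these it
changes the status of at most two alters. Then $k_{l'}$ changes by at most two,
and $k_{l'}\Delta_{l'}$ changes by $O\{|\epsilon|(k_{l'}+1)\}$. Since
$|\Delta_{l'}|\le C|\epsilon|k_{l'}$, the change in $\Delta_{l'}$ is
$O(|\epsilon|)$. Thus $|U^+_{luv}-U^-_{luv}|\le4+C|\epsilon|$. Finally use
$\sum_{u,v}|s_{luv}|\le k_l^2$ and $k_l\le D_{i_l}$.
\end{proof}

\begin{lemma}[Number of matched pairs]\label{lem:pairs}
In the setting of Theorem~\ref{thm:role}(ii), $\Pp(q\ge\kappa n)\to1$.
\end{lemma}

\begin{proof}
Condition on $x$. Call a respondent atypical if its number of ties inside $S$
differs from its mean by more than $\sqrt{Mn}$. This has probability at most
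$1/(4M)$. By (F2), at most $n/(2M)$ respondents are atypical, with probability
tending to one. Condition on such a configuration of the dyads inside $S$.

Respondent degrees are now independent with variances of order $n$. In at least
$n/(2M)$ of the assumed pairs, the two mean degrees differ by $O(\sqrt n)$. By
(F1), each such pair has at least $\sqrt n$ degree values that each member
takes with probability at least $\kappa/\sqrt n$. Let $b_k$ and $o_k$ count the
respondents of degree $k$ in $B$ and $O$, and put
$\lambda_k=\min(\E b_k,\E o_k)$. Then $\kappa n\le\sum_{k<n}\lambda_k\le n$.

The counts $b_k$ and $o_k$ are independent Bernoulli sums. By the
Paley--Zygmund inequality, each exceeds $\lambda_k/2$ with probability at least
$\lambda_k/\{4(1+\lambda_k)\}$. When both do, their minimum is at least
$\max(1,\lambda_k/2)$. Hence
$\E\min(b_k,o_k)\ge\lambda_k^2/\{48(1+\lambda_k)\}$. By Cauchy--Schwarz,
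$q=\sum_k\min(b_k,o_k)$ has mean at least $\kappa n$. Its variance is $O(n)$ by
Efron--Stein.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:role}]
For $\epsilon=0$, \eqref{eq:L} gives $L\le U$. Lemma~\ref{lem:switch} and
Markov's inequality prove (i).

For (ii), fix any $(i,j)\in B\times O$ and condition only on the loadings of
their cells. The loadings of the other cells, together with their ties to $i$
and $j$, are independent across cells. For a node $u$ in such a cell,
$\E[(x_u-\bar x_{g(u)})\ind\{u\in I_B\}]=O(\epsilon)$, and likewise for
$I_O,J_B,J_O$. Apply Hoeffding's inequality and a union bound over $(i,j)$.
With probability tending to one, each of these four sets has at least
$\kappa n$ elements, and the sum of $x_u-\bar x_{g(u)}$ over each is
$O(\sqrt{n\log n})$. On this event, uniformly in $l$,
\[
\Delta_l=\epsilon n\{w_l(x_{i_l}-x_{j_l})+o(1)\},\qquad
w_l=\frac1{2nk_l}\sum_{u,v}|s_{luv}|(\bar x_{g(u)}-\bar x_O)\ge\kappa .
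\]
The $w_l$ are always bounded by $C$, and depend only on the graph and the
matching. Put
\[
\Upsilon=\sum_lw_l\{(x_{i_l}-\bar x_{g(i_l)})-(x_{j_l}-\bar x_O)\}.
\]
Let $P$ be the joint law of loadings, graph, and matching, and let $P^0$ be the
same law with $c=0$. Under $P^0$ the loadings are independent of the rest, so
$P^0(|\Upsilon|>\eta n)\le2e^{-\kappa\eta^2n}$ for every $\eta>0$. Also
$\mathrm{KL}(P\,\|\,P^0)\le Cc^2n=o(n)$. Data processing gives
$P(E)\log\{1/P^0(E)\}\le\mathrm{KL}(P\,\|\,P^0)+\log2$ for every event $E$.
Hence $\Upsilon=o_P(n)$ under $P$.

With Lemma~\ref{lem:pairs} and $\bar x_{g(i_l)}-\bar x_O\ge1/M$, we obtain
$\sum_l\Delta_l\ge\kappa cn^{3/2}$ with probability tending to one. By
Lemma~\ref{lem:switch} and $Q\le n^2$, the other terms of \eqref{eq:L} and the
critical value are $O_P(n)$. Since $c\sqrt n\to\infty$, the power tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
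The level follows from Theorems~\ref{thm:main} and~\ref{thm:role}(i). For the
power, randomize the loadings as in the proof of Corollary~\ref{cor:broad}. Cut
the shared activity interval into pieces of length $n^{-1/2}$. Each piece
contains order $\sqrt n$ nodes of each role. By Hoeffding's inequality, which
also holds for sampling without replacement, all pieces contain order $\sqrt n$
respondents of each role with probability tending to one. After enlarging $M$,
the design conditions of Theorem~\ref{thm:role}(ii) therefore hold. Every
subsequence has a further subsequence on which $c_n\to0$ or $c_n$ is bounded
away from zero. Theorem~\ref{thm:role}(ii) covers the first case, and
Corollary~\ref{cor:broad} covers the second.

Finally, the Kullback--Leibler divergence of the graph law from the one with
$c=0$ is $O(nc_n^2)$. If this tends to zero, Pinsker's inequality bounds the
power of every level-$\alpha$ test by $\alpha+o(1)$.
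\end{proof}

\end{document}
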